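# One Backward Induction Proves the PAC-Bayesian Bound for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the PAC-Bayesian bound for reinforcement learning of Zitouni et al. (2026), with the same constants. The original argument imports Paulin's concentration inequality for Markov chains, which rests on Goldstein's maximal coupling, Marton couplings and a mixing matrix. We replace all three by one backward induction on a value function. The proof covers time-inhomogeneous dynamics, continuous spaces and every loss to which the original argument applies. An example shows that the hypothesis on weighted rewards must be understood as that argument uses it: a pointwise bound on rewards multiplied by a whole-trajectory weight is not enough.

## 1 Introduction

A performance certificate for a reinforcement learning (RL) policy is easier to trust when its proof can be checked in full. The obstacle in RL is dependence. Each transition influences the rest of its episode, so concentration inequalities for independent variables do not apply to individual rewards.

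Zitouni et al. (2026, Theorem 3.3) obtain a PAC-Bayesian certificate in which this dependence costs one factor of the mixing time under a square root. The PAC-Bayesian part of their proof is standard. The difficulty lies in the inequality they cite from Paulin (2015), which is derived from a general coupling theory for dependent sequences.

In this work we prove the certificate without any coupling. We integrate out a trajectory one block at a time, starting from its end, and compare the resulting value function with its infimum over the current block. This single comparison does two jobs. It bounds the fluctuation caused by the block, and it passes the induction hypothesis to the preceding block.

The contribution is this proof, which takes about a page (Appendix B) and uses only the textbook facts in Appendix A. Appendix C, which the proof does not need, marks the limit of the theorem's hypothesis.

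## 2 Preliminaries

We fix notation and then review the existing proofs. Spaces are Polish, and the given functions and kernels are Borel. For a bounded function $g$ we write $\operatorname{osc} g=\sup g-\inf g$. Total variation distance is $d_{\rm TV}(p,q)=\sup_A|p(A)-q(A)|$.

### 2.1 Reinforcement Learning

Consider a Markov decision process (MDP) with rewards in $[0,R_{\max}]$, where $R_{\max}>0$, with discount factor $\gamma\in(0,1)$ and an arbitrary initial distribution. A behavior policy $\pi_b(a\mid s)$ generates a trajectory $\xi=(\xi_1,\dots,\xi_H)$ of transitions $\xi_h=(S_h,A_h,R_h)$. Both the dynamics and the policy may depend on $h$. The discounted return is $G(\xi)=\sum_{h=1}^H\gamma^{h-1}R_h$.

### 2.2 Mixing Time

Following Paulin (2015), let $\tau(\varepsilon)$ be the least integer $t\ge1$ such that

$$
d_{\rm TV}\bigl(\operatorname{Law}(S_{h+t}\mid S_h=s),\ \operatorname{Law}(S_{h+t}\mid S_h=s')\bigr)\le\varepsilon
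\tag{1}
$$

for all $s,s'$ and all $1\le h\le H-t$. Set

$$
\tau_{\min}=\inf_{0\le\varepsilon<1}\tau(\varepsilon)\Bigl(\frac{2-\varepsilon}{1-\varepsilon}\Bigr)^2 .
$$

One may instead apply this definition to the chain of transitions, within one episode or across concatenated episodes. That can only increase $\tau_{\min}$. Indeed, the laws in (1) arise from the laws of $\xi_{h+t}$ given $\xi_h$ by taking mixtures and marginals, which preserves the bound $\varepsilon$. Our results therefore hold under those conventions too.

### 2.3 Previous Proofs

The simplest earlier proof we know is that of Zitouni et al. combined with Paulin's. Paulin cuts the chain into blocks of length $\tau(\varepsilon)$. He uses the maximal coupling of Goldstein (1979) to construct a Marton coupling of the blocks (his Propositions 2.4 and 2.6). He then bounds the operator norm of its mixing matrix and proves a martingale inequality for such couplings (Remark 2.5, Theorem 2.9 and Corollary 2.11). The later PAC-Bayes bound of Xu et al. (2026) for Markov data takes the same route. The idea of blocking, which we keep, is Paulin's. It makes the variance linear rather than quadratic in the mixing time.

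Several other arguments are related to ours. Kontorovich and Ramanan (2008) avoid couplings on countable spaces through a linear programming inequality. Kontorovich and Raginsky (2017) follow coordinatewise oscillations through Markov kernels using Wasserstein matrices, and our induction is a scalar relative of that method. Havet et al. (2020, Lemma 1) avoid couplings by telescoping against a reference point, but lose a factor of 2; see also Douc et al. (2018, Section 23.2).

For additive rewards, martingales built from value functions or Poisson's equation are well known (Glynn and Ormoneit, 2002; Sayedana et al., 2024). Kachaiev (2026) gives a short operator proof of Hoeffding's inequality for Markov chains, but it concerns sums along stationary chains with a spectral gap.

## 3 A Short Proof of the PAC-Bayesian Bound for RL

This section states the results. Their proofs are in Appendix B.

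### 3.1 Problem Setup

The dataset $\mathfrak D=\{\xi^{(1)},\dots,\xi^{(T)}\}$ consists of $T$ independent trajectories generated by $\pi_b$. As in Zitouni et al., all dependence is within trajectories. For a policy parameter $\theta\in\Theta$, let $f_\theta(\xi)=w_\theta(\xi)G(\xi)$ be the return multiplied by its importance weight. The true and empirical losses are

$$
\mathcal L(\theta)=-\mathbb E f_\theta(\xi),
\qquad
\hat{\mathcal L}_{\mathfrak D}(\theta)=-\frac1T\sum_{j=1}^T f_\theta(\xi^{(j)}).
$$

Zitouni et al. assume that the weighted reward function lies in $[0,R_{\max}]$, and they treat it as an ordinary reward attached to a transition (their Appendices B.2 and B.4). Written out, this is

$$
f_\theta(\xi)=\sum_{h=1}^H\gamma^{h-1}r_{\theta,h}(\xi_h),
\qquad 0\le r_{\theta,h}\le R_{\max}.
\tag{R}
$$

Each transition enters one summand only. Hence (R) implies that, for any two sequences of transitions,

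$$
|f_\theta(\xi)-f_\theta(\bar\xi)|\le\sum_{h=1}^H\gamma^{h-1}R_{\max}\,\mathbb I[\xi_h\ne\bar\xi_h].
\tag{D}
$$

We will use only (D). It is equivalent to the inequality in their bounded-differences lemma, which is the only property of the loss that their proof uses. Non-additive weighted returns are therefore covered whenever their argument covers them.

**Remark 3.1 (Meaning of the hypothesis).** If $w_\theta$ is a whole-trajectory likelihood ratio, the bare condition $0\le w_\theta(\xi)R_h\le R_{\max}$ does not imply (D). Under that condition alone the bound is false. Appendix C gives a counterexample and a valid replacement.

The following lemma handles the dependence. It is Paulin's exponential moment bound for nonincreasing coefficients, and we prove it directly.

**Lemma 3.2 (Exponential moment).** *Let $c_1\ge\dots\ge c_H\ge0$. Suppose that $|f(\xi)-f(\bar\xi)|\le\sum_h c_h\mathbb I[\xi_h\ne\bar\xi_h]$ for all sequences of transitions $\xi,\bar\xi$. Then*

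$$
\ln\mathbb E\,e^{f(\xi)-\mathbb Ef(\xi)}\le\frac{\tau_{\min}}8\sum_{h=1}^Hc_h^2 .
$$

### 3.2 Main Result

**Theorem 3.3 (Zitouni et al., 2026).** *Assume (R), or more generally (D), for every $\theta$. Fix a prior $\mu$ on $\Theta$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathfrak D$, every distribution $\rho$ on $\Theta$ satisfies*

$$
\mathbb E_{\theta\sim\rho}\mathcal L(\theta)\le
\mathbb E_{\theta\sim\rho}\hat{\mathcal L}_{\mathfrak D}(\theta)
+\sqrt{\frac{R_{\max}^2(1-\gamma^{2H})}{T(1-\gamma^2)}\,\tau_{\min}
\Bigl(\mathrm{KL}(\rho\|\mu)+\ln\frac{\sqrt2}{\delta}\Bigr)} .
\tag{2}
$$

### 3.3 Key Simplifications and Discussion

**No coupling.** The earlier proof compares two entire futures on a common probability space, with simultaneous control of their disagreement at all later blocks. Here we only compare two integrals of one function of one state, which is exactly what (1) controls. That function is an infimum over a block. Infima over coordinates are a familiar device for independent variables (Boucheron et al., 2013).

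**No mixing matrix.** We use mixing at the single lag $\tau(\varepsilon)$. Decay at longer lags, the matrix recording that decay, and its operator norm are all replaced by the identity

$$
1+\varepsilon K=K,\qquad K=\frac1{1-\varepsilon}.
$$

This also explains the constant in $\tau_{\min}$. A block whose direct influence is $C$ has a further influence of at most $KC$ through the state it leaves behind, and $1+K=(2-\varepsilon)/(1-\varepsilon)$.

**What is retained.** We apply Hoeffding's lemma to successive conditional expectations, as in McDiarmid (1989). This gives the exponential moment directly, with no detour through a tail bound. The final PAC-Bayesian step is the one Zitouni et al. take from Hellström and Durisi (2020). We write it out in full, including the standard Gaussian calculation behind it (cf. Wainwright, 2019, Theorem 2.6).

## 4 Conclusion

The mixing-time certificate for RL follows, with unchanged constants, from one backward induction and a change of measure. Its limitations remain those of the original result. A user needs an upper bound on the mixing time, and must check (D) when the importance weights depend on the whole trajectory.

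## Appendix A. Mathematical Tools

Besides the inequalities of Markov, Jensen and Cauchy–Schwarz, we use three facts about a bounded measurable function $g$ and probability measures $p,q$.

**Lemma A.1 (Hoeffding, 1963).** $\ \ln\mathbb E_p e^{g}\le\mathbb E_p g+(\operatorname{osc}g)^2/8$.

**Lemma A.2 (Total variation).** $\ \mathbb E_p g-\mathbb E_q g\le d_{\rm TV}(p,q)\operatorname{osc}g$.

To see this, integrate $p(g>a)-q(g>a)$ over $a\in[\inf g,\sup g]$.

**Lemma A.3 (Change of measure).** $\ \mathbb E_p g\le\mathrm{KL}(p\|q)+\ln\mathbb E_q e^{g}$.

When the divergence is finite, this is Jensen's inequality applied to $\mathbb E_p\ln\bigl(e^g/\frac{dp}{dq}\bigr)$.

*Measurability.* A partial infimum of a Borel function on Polish spaces is universally measurable (Bertsekas and Shreve, 1978, Section 7.7), so it can be integrated and Lemma A.2 applies to it. This point does not arise on countable spaces, or under (R), where the infimum used below is already Borel.

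## Appendix B. Derivation of the PAC-Bayes Bound

### B.1 Exponential moment of one trajectory: proof of Lemma 3.2

**Blocks.** Fix $\varepsilon\in[0,1)$ and put $t=\tau(\varepsilon)$ and $K=1/(1-\varepsilon)$. Cut $\xi$ into consecutive blocks $X_1,\dots,X_m$ of $t$ transitions, the last possibly shorter. Let $C_i$ be the sum of the $c_h$ over block $i$. Then $C_1\ge\dots\ge C_m$, and Cauchy–Schwarz gives $\sum_iC_i^2\le t\sum_hc_h^2$.

For $0<i<m$, let $Z_i=S_{it+1}$ be the state that follows block $i$. Let $Z_0$ and $Z_m$ be constants. By the Markov property, the law of $(X_i,Z_i)$ given $(X_1,\dots,X_{i-1},Z_{i-1})$ is a kernel $P_i(Z_{i-1},\cdot)$. The $Z_i$-marginals of $P_i(s,\cdot)$ and $P_i(s',\cdot)$ are within $\varepsilon$ in total variation. This is (1) for $1<i<m$, and it is trivial for $i=1$ and $i=m$.

**Value functions.** Define $V_i$, a function of $i$ blocks and a value of $Z_i$, by $V_m=f$ and

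$$
V_{i-1}(x;s)=\int V_i(x,u;z)\,P_i(s,du\,dz).
\tag{3}
$$

Here $x$ lists the first $i-1$ blocks and $u$ is block $i$. Thus $V_0=\mathbb Ef(\xi)$. The kernels do not depend on $x$, so $V_i$ inherits the bounded differences of $f$. In particular, changing $u$ with $x$ and $z$ fixed changes $V_i(x,u;z)$ by at most $C_i$.

**Induction.** We claim that, for $i=m,\dots,1$,

$$
\operatorname{osc}V_i(x,u;\,\cdot\,)\le KC_i\qquad\text{for all }x,u.
\tag{4}
$$

For $i=m$ the left side is zero. Suppose (4) holds for $i$. Fix $x$ and set $g(z)=\inf_uV_i(x,u;z)$. Then

$$
g(z)\le V_i(x,u;z)\le g(z)+C_i,
\qquad
\operatorname{osc}g\le KC_i .
\tag{5}
$$

The first statement follows from the bounded difference in $u$. The second follows by taking infima over $u$ in $V_i(x,u;z)\le V_i(x,u;z')+KC_i$.

If $i\ge2$, integrate the upper bound in (5) against $P_i(s,\cdot)$ and the lower bound against $P_i(s',\cdot)$. Since $g$ depends only on $z$, Lemma A.2 gives

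$$
V_{i-1}(x;s)-V_{i-1}(x;s')\le C_i+\varepsilon KC_i=KC_i\le KC_{i-1}.
$$

This proves (4), and hence (5), for every $i$.

**Exponential moment.** By (5), the integrand in (3) has oscillation at most $(1+K)C_i$ in $(u,z)$. Write $M_i=V_i(X_1,\dots,X_i;Z_i)$. Lemma A.1, applied conditionally on $(X_1,\dots,X_{i-1},Z_{i-1})$, yields

$$
\mathbb Ee^{M_i}\le e^{(1+K)^2C_i^2/8}\;\mathbb Ee^{M_{i-1}} .
$$

Since $M_m=f(\xi)$ and $M_0=\mathbb Ef(\xi)$, iterating gives

$$
\ln\mathbb Ee^{f(\xi)-\mathbb Ef(\xi)}
\le\frac{(1+K)^2}{8}\sum_iC_i^2
\le\frac{\tau(\varepsilon)}8\Bigl(\frac{2-\varepsilon}{1-\varepsilon}\Bigr)^2\sum_hc_h^2 .
$$

Take the infimum over $\varepsilon$. $\qquad\blacksquare$

### B.2 High-probability bound: proof of Theorem 3.3

Put

$$
\Delta(\theta)=\mathcal L(\theta)-\hat{\mathcal L}_{\mathfrak D}(\theta)
=\frac1T\sum_{j=1}^T\bigl(f_\theta(\xi^{(j)})-\mathbb Ef_\theta\bigr),
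\qquad
v=\frac{R_{\max}^2(1-\gamma^{2H})}{T(1-\gamma^2)}\,\tau_{\min}.
$$

For any real $\kappa$, condition (D) lets us apply Lemma 3.2 to $\kappa f_\theta/T$ with $c_h=|\kappa|\gamma^{h-1}R_{\max}/T$. Multiplying over the $T$ independent trajectories gives

$$
\mathbb E_{\mathfrak D}\,e^{\kappa\Delta(\theta)}\le e^{\kappa^2v/8}.
\tag{6}
$$

Let $N$ be an independent standard Gaussian, so that $\mathbb Ee^{aN}=e^{a^2/2}$. By Tonelli's theorem and (6),

$$
\mathbb E_{\mathfrak D}\,\mathbb E_{\mu}\,e^{\Delta^2/v}
=\mathbb E_{\mu}\,\mathbb E_N\,\mathbb E_{\mathfrak D}\,e^{\sqrt{2/v}\,N\Delta}
\le\mathbb E_N\,e^{N^2/4}=\sqrt2 .
$$

By Markov's inequality, $\mathbb E_\mu e^{\Delta^2/v}\le\sqrt2/\delta$ with probability at least $1-\delta$. This event does not involve $\rho$. On it, Jensen's inequality and Lemma A.3 give, for every $\rho$,

$$
\frac{(\mathbb E_\rho\Delta)^2}{v}
\le\mathbb E_\rho\frac{\Delta^2}{v}
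\le\mathrm{KL}(\rho\|\mu)+\ln\frac{\sqrt2}{\delta}.
$$

Multiplying by $v$ and taking square roots proves (2). $\qquad\blacksquare$

## Appendix C. A note on whole-trajectory importance weights

We show that (2) can fail if one assumes only $0\le w_\theta(\xi)R_h\le R_{\max}$, with $w_\theta(\xi)=\prod_h\pi_\theta(A_h\mid S_h)/\pi_b(A_h\mid S_h)$.

Take one state, actions $\{0,1\}$, constant reward $1/2$ and $R_{\max}=1$. Let $\pi_b$ choose action $1$ with probability $2^{-1/H}$. Let $\Theta$ contain a single policy, which always chooses action $1$. The transitions are independent, so $\tau_{\min}=4$, and the KL term vanishes.

The weight $w_\theta$ equals $0$ or $2$, each with probability $1/2$, so $w_\theta R_h\in[0,1]$. The weighted return equals $0$ or $\Gamma=(1-\gamma^H)/(1-\gamma)$, again with equal probabilities.

Now take $\gamma=0.99$, $H=500$ and $\delta=0.1$. Then $\Gamma/2>49$, while the square root in (2) is less than $24/\sqrt T$. For $T=1$ we have $\Delta=\Gamma/2$ with probability $1/2$, so (2) fails with probability $1/2>\delta$. More data do not help. By the central limit theorem, the failure probability tends to a limit above $\Pr(N>1/2)>0.3$ as $T\to\infty$.

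A pointwise bound still gives a certificate. If $0\le f_\theta\le B$, then Lemma A.1 gives (6) with $v=B^2/T$, and the rest of Appendix B.2 yields (2) with the square root replaced by

$$
B\sqrt{\frac{\mathrm{KL}(\rho\|\mu)+\ln(\sqrt2/\delta)}{T}} .
$$

Under $0\le w_\theta R_h\le R_{\max}$ one may take $B=R_{\max}\Gamma$. In their discussion of clipping, Zitouni et al. also use the condition $w_\theta G\le R_{\max}$. There one may take $B=R_{\max}$, which implies (2), so the theorem holds under that reading as well.
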